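# Lower bounds for inference in pattern-based CRFs on sequence data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern-based CRF on a chain of length $n$ assigns a cost to every occurrence of a word from a set $\Gamma$. Takhanov and Kolmogorov computed its partition function in $O(nL)$ time, and its MAP with an extra logarithmic factor, where $L$ is the total length of the words. The input contains only $n|\Gamma|$ costs, so one may hope to save a factor equal to the word length.

We prove that dynamic programming cannot do this. We consider programs that take minima and positive linear combinations, and that obtain any linear function of the costs in a single step. If $|\Gamma|\ge\ell_{\max}^{1+\epsilon}$, where $\ell_{\max}$ is the largest word length, then the worst-case length of such a program for MAP is $\Theta(nL)$. On the same instances, $O(n|\Gamma|)$ steps suffice for non-positive costs. The bound $\Theta(nL)$ also holds for the partition function, for division-free programs that may subtract but must be accurate under rounding. Over a binary alphabet we obtain $\Omega(nL/\log|\Gamma|)$. The main tool is a direct sum theorem for polytopes built by convex hulls and Minkowski sums.

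---

In *sequence labeling* one has to choose a string $x=x_1\ldots x_n$ over a finite alphabet $D$. A *pattern-based CRF* [16, 17] scores $x$ using a fixed set $\Gamma$ of non-empty words. Each placement $\alpha$ of a word of $\Gamma$ in the chain has a real cost $\psi_\alpha$, and the energy of $x$ is

$$E(x)=\sum_{\alpha\text{ occurs in }x}\psi_\alpha .$$

We write $L$ for the total length of the words in $\Gamma$, and $\ell_{\max}$ for the largest length.

**Inference.** We study the computation of the MAP value and of the partition function,

$$E^*(\psi)=\min_x E(x),\qquad Z(\psi)=\sum_x e^{-E(x)}.$$

Takhanov and Kolmogorov [16] compute $E^*$ in time $O(nL\min\{|D|,\log(\ell_{\max}+1)\})$. They compute $Z$ in time $O(nL)$, using subtraction.

They also show that for non-positive costs $O(n|I(\Gamma)|)$ comparisons suffice. Here $I(\Gamma)$ is the set of non-empty words that are a prefix of some word of $\Gamma$ and a suffix of some word of $\Gamma$. The rest of the work consists of evaluating linear functions of $\psi$, which can sometimes be accelerated by the FFT. Since $|I(\Gamma)|$ can be as small as $|\Gamma|$, this suggests a way to beat $nL$: obtain the linear functions by fast linear algebra, and pass only a few messages.

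We show that this fails once positive costs are allowed, even if every linear function is available in one step. For $|\Gamma|\ge\ell_{\max}^{1+\epsilon}$ and large enough $\ell_{\max}$, we construct sets $\Gamma$ on which the number of steps is as follows.

| Task | Steps |
|---|---|
| MAP, non-positive costs | $O(n\lvert\Gamma\rvert)$, by [16] |
| MAP, arbitrary costs | $\Theta(nL)$ |
| Partition function, exact arithmetic | $O(n\lvert\Gamma\rvert)$ |
| Partition function, accurate under rounding | $\Theta(nL)$ |

The $O(nL)$ upper bounds hold for every $\Gamma\supseteq D$, so the extra factor in the MAP bound of [16] can be removed. The lower bounds are unconditional. They concern the straight-line programs defined in Section 1, and the hard sets $\Gamma$ are found by counting.

**Related work.** The algorithms of [16] improved those of Ye et al. [17]. Later work treats generalized patterns [15] and automata with failure arcs [14]. Backurs and Tzamos [2] gave conditional lower bounds for first-order chains, where $L=O(|\Gamma|)$. We know of no published lower bound that exceeds $n|\Gamma|$ by a factor growing with the word length.

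Lower bounds for semiring programs go back to Jerrum and Snir [11]. Hrubeš and Yehudayoff [10] studied monotone circuits whose inputs are arbitrary monomials. Our model for MAP is essentially that of input-convex maxout networks, with connections from the inputs not counted. Hertrich and Loho [8] bounded the size of such networks by extension complexity. Hertrich and Stargalla [9] proved exponential bounds for tropical circuits with scalar multiplication, for matchings and directed spanning trees. Counting bounds for related measures appear in [4].

A counting argument is limited by the number of bits that describe $\Gamma$, so it cannot supply the factor $n$. We obtain that factor from a direct sum theorem. Galbiati and Fischer [6] proved such a theorem for monotone Boolean circuits. Our proof is geometric, and is related to the indecomposability arguments used for depth bounds in [3].

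The idea that numerical stability forces extra operations is due to Miller [13]. Our rounding model, and the use of dominant terms to analyze it, follow Demmel, Dumitriu and Holtz [5].

## 1 Notation and preliminaries

We use the following definitions.

- $[q]=\{1,\ldots,q\}$.
- A *pattern* is a word together with the interval of $[n]$ that it occupies. $\Pi^\circ$ is the set of patterns whose word lies in $\Gamma$. Thus $\psi\in\mathbb R^{\Pi^\circ}$.
- A *concave program* of *length* $g$ is a sequence of functions $h_1,\ldots,h_g$ of $\psi$. It computes $h_g$. Each step $v$ has one of three forms, where $u,u'<v$:
  - a *leaf*: $h_v$ is an arbitrary affine function;
  - a *sum*: $h_v=\rho h_u+\rho' h_{u'}$ with real $\rho,\rho'>0$;
  - a *minimum*: $h_v=\min\{h_u,h_{u'}\}$.

The program may depend on $\Gamma$ and $n$ in any way.

**Example 1.** Every straight-line computation over the semiring $(\min,+)$ is a concave program. This includes Algorithm 4 of [16] and the general-semiring version of Algorithm 5.

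**Example 2.** Suppose that $\Gamma$ contains a one-letter word. Algorithm 6 of [16] is a concave program of length $O(n|I(\Gamma)|)$ that computes $E^*(\psi)$ for all $\psi\le0$. The partial costs it uses are linear in $\psi$, so they are leaves, however they are evaluated.

The results are arranged as follows.

**Sec. 2**: $\Omega(nL)$ lower bound for MAP.

**Sec. 3**: $\Omega(nL)$ lower bound for computing the partition function accurately.

**Sec. 4**: $O(nL)$ algorithm for a general commutative semiring.

**Polytopes.** If all leaves are linear, then $h_v(\psi)=\min_{z\in Q_v}\langle z,\psi\rangle$ for a unique polytope $Q_v$. For the three kinds of steps, $Q_v$ is respectively

$$\text{a point},\qquad \rho Q_u+\rho'Q_{u'},\qquad \operatorname{conv}(Q_u\cup Q_{u'}).$$

Let $\operatorname{size}(Q)$ be the least length of such a program with $Q_g=Q$. The function $E^*$ corresponds to the convex hull of the vectors in $\{0,1\}^{\Pi^\circ}$ that record which patterns occur in a labeling.

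**Lemma 1.** *Let $F$ be the face of a polytope $Q$ on which $\langle\cdot,\psi^\circ\rangle$ is minimal, and let $\pi$ be a linear map. Suppose that a concave program of length $g$ computes $\min_{z\in Q}\langle z,\psi\rangle$ for all $\psi=\psi^\circ+\pi^{T}\varphi$ with $\varphi$ near $0$. Then $\operatorname{size}(\pi(F))\le g$. In particular, $\operatorname{size}(F)\le\operatorname{size}(Q)$.*

*Proof.* Let $h'_v(\varphi)$ be the right derivative of $\tau\mapsto h_v(\psi^\circ+\tau\pi^T\varphi)$ at $0$. For a leaf it is linear in $\varphi$. For a sum it equals $\rho h'_u+\rho'h'_{u'}$. For a minimum it is the minimum of the derivatives of those operands that attain the minimum at $\psi^\circ$. So the $h'_v$ form a program with linear leaves, and $h'_g(\varphi)=\min_{z\in F}\langle\pi z,\varphi\rangle$. ∎

## 2 MAP: $\Omega(nL)$ lower bound

**Theorem 2.**

*(a) For every $\epsilon\in(0,1]$ there is $\ell_0$ with the following property. For all $\ell\ge\ell_0$ and $k\ge\ell^{1+\epsilon}$ there are an alphabet $D$ and a set $\Gamma\supseteq D$ with*

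$$k\le|\Gamma|\le3k,\qquad \ell_{\max}=\ell,\qquad L=\Theta(k\ell),\qquad I(\Gamma)=\Gamma,$$

*such that for every $n\ge2\ell$, every concave program computing $E^*$ has length $\Omega(\epsilon^2nL)$.*

*(b) There is a constant $C_0$ with the following property. For $k\ge2$ and $C_0\log k\le\ell\le k^{1/5}$ there is a set $\Gamma$ of binary words with $|\Gamma|=\Theta(k)$, $\ell_{\max}\le\ell$, $L=\Theta(k\ell)$ and $I(\Gamma)=\Gamma$, such that for every $n\ge4\ell$, every concave program computing $E^*(\psi)$ for all $\psi\ge0$ has length $\Omega(nL/\log k)$.*

In both cases Example 2 gives a program of length $O(n|\Gamma|)$ for $\psi\le0$.

The proof has two ingredients. The first says that work cannot be shared between alternatives that use disjoint variables. Let $K\subset\mathbb R^N$ be a polytope contained in a hyperplane $\{z\mid\mu(z)=1\}$, with $\mu$ linear. Let $\iota_s:\mathbb R^N\to(\mathbb R^N)^m$ be the inclusion of the $s$-th block. The *join* of $m$ copies of $K$ is

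$$K^{*m}=\operatorname{conv}\bigl(\iota_1(K)\cup\dots\cup\iota_m(K)\bigr).$$

**Theorem 3.** *For $m\ge2$ we have $\operatorname{size}(K^{*m})\ge m\cdot\operatorname{size}(K)/8$.*

The second says that it is expensive to exclude a list of words. For $y\in[q]^d$ let $\chi(y)\in\{0,1\}^{[d]\times[q]}$ have ones exactly at the coordinates $(j,y_j)$. For $W\subset[q]^d$ put

$$K_W=\operatorname{conv}\{\chi(y)\mid y\in[q]^d-W\}.$$

This polytope lies in the hyperplane $\sum_a z_{1,a}=1$.

**Theorem 4.** *Let $q\ge2$, $k\ge1$, $t=1+\lceil\log_q(4kd)\rceil$, and suppose that $d\ge2t$. There is a set $W\subset[q]^d$ of $k$ words with $\operatorname{size}(K_W)\ge kd/(12t^2)$.*

### 2.1 Proof of Theorem 2

Take $W$ from Theorem 4, with $q$ and $d$ specified below. In each part we construct $\Gamma$, a cost vector $\psi^\circ$, labelings $x(s,y)$ and distinct patterns $\alpha(s,j,a)\in\Pi^\circ$. The index $s$ takes $m=\Omega(n)$ values, and two conditions hold:

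- (i) the optimal labelings for $\psi^\circ$ are exactly the $x(s,y)$ with $y\in[q]^d-W$;
- (ii) $\alpha(s',j,a)$ occurs in $x(s,y)$ if and only if $s'=s$ and $y_j=a$.

Let $\pi$ be the projection to the coordinates $\alpha(s,j,a)$. By (i) and (ii), it maps the optimal face for $\psi^\circ$ onto $K_W^{*m}$. Lemma 1 and Theorems 3 and 4 then show that any program that is correct near $\psi^\circ$ has length at least

$$\frac{mkd}{96\,t^2}.\tag{1}$$

**Part (a).** Let $d=\ell$ and $q=\lfloor\sqrt{k/\ell}\rfloor$. We have $k/\ell\ge k^{\epsilon/2}$. So for large $\ell_0$ we get $q\ge k^{\epsilon/5}$, $t\le17/\epsilon$ and $d\ge2t$.

Let $D=([d]\times[q])\cup\{\triangleleft,\triangleright\}$. For $y\in[q]^d$ write $\hat y=(1,y_1)(2,y_2)\ldots(d,y_d)$. The set $\Gamma$ consists of

- all letters;
- the pairs $\triangleleft\triangleleft$, $\ \triangleleft(1,a)$, $\ (j,a)(j+1,a')$, $\ (d,a)\triangleright$ and $\triangleright\triangleright$;
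- the *long words* $\hat w$ for $w\in W$.

There are at most $k/2+2$ letters and $k+2$ pairs, which gives the bounds on $|\Gamma|$ and $L$.

A word of $I(\Gamma)$ of length at most two is a letter or one of the listed pairs. A longer one starts with index $1$ and is a suffix of a long word, so it is that long word. Hence $I(\Gamma)=\Gamma$.

In $\psi^\circ$, give cost $-1$ to every listed pair and cost $+1$ to every long word, at all positions. Give cost $-1$ to $\triangleleft$ at position $1$ and to $\triangleright$ at position $n$. All other costs are $0$.

Every energy is at least $-(n+1)$. Equality holds exactly when the labeling starts with $\triangleleft$, ends with $\triangleright$, uses only listed pairs and contains no long word. These labelings are

$$x(s,y)=\triangleleft^{\,s}\,\hat y\,\triangleright^{\,n-d-s},\qquad 1\le s\le n-d-1,\quad y\notin W.$$

Let $\alpha(s,j,a)$ be the letter $(j,a)$ at position $s+j$. Conditions (i) and (ii) hold with $m=n-d-1\ge n/3$, and (1) gives the claim.

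**Part (b).** Put

$$q=\lfloor k^{1/20}\rfloor,\qquad r=\lceil\tfrac14\log_2k\rceil,\qquad B=2r+3,\qquad d=\lfloor\ell/B\rfloor.$$

If $C_0$ is large then $k$ is large, $t=O(1)$ and $d\ge2t\ge4$. Since $dq\le2^r$, we can give the pairs $(j,a)\in[d]\times[q]$ distinct codes $i_1\ldots i_r\in\{0,1\}^r$. The *block* of $(j,a)$ is the word

$$110\,i_10\,i_20\ldots i_r0$$

of length $B$, and $j$ is its *index*. Let $\hat y$ be the concatenation of the blocks of $(1,y_1),\ldots,(d,y_d)$.

Let $\Gamma$ consist of the long words $\hat w$ for $w\in W$, and of all non-empty binary words of length at most $2B$. There are fewer than $2^{2B+1}\le2^{11}k$ short words, so $|\Gamma|=\Theta(k)$ and $L=\Theta(k\ell)$.

Call a word *legal* if it equals $0^s\hat y1^{s'}$ with $s,s'\ge2B$ and $y\in[q]^d$. In a legal word, $110$ occurs exactly at the starts of blocks. A word of $I(\Gamma)$ longer than $2B$ starts with a block of index $1$ and is a suffix of a long word. Hence $I(\Gamma)=\Gamma$, as before.

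The factors of legal words obey three rules:

- if $0^B$ is followed by $1$, then this $1$ starts a block of index $1$;
- a block of index $j<d$ is followed by a block of index $j+1$, and a block of index $d$ is followed by $1^B$;
- $1^B$ is never followed by $0$.

Each rule concerns at most $2B$ consecutive letters. Consider a labeling that starts with $0^{2B}$, ends with $1^{2B}$, and has only factors of legal words as its factors of length $2B$. Applying the rules from its first $1$ onwards shows that it is legal.

In $\psi^\circ$, give cost $2$ to a pattern of length $2B$ in each of these cases:

- its word is not a factor of a legal word;
- it starts at position $1$ and differs from $0^{2B}$;
- it ends at position $n$ and differs from $1^{2B}$.

Give cost $1$ to all other patterns. All labelings contain the same number of short patterns. So the optimal ones are the legal labelings $x(s,y)=0^s\hat y1^{n-dB-s}$ with $y\notin W$.

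Let $\alpha(s,j,a)$ be the block of $(j,a)$ starting at position $s+(j-1)B+1$. Conditions (i) and (ii) hold with $m=n-dB-4B+1\ge n/2$. All entries of $\psi^\circ$ are positive, so a program that is correct for $\psi\ge0$ is correct near $\psi^\circ$. Now (1) gives $\Omega(nkd)=\Omega(nL/\log k)$. ∎

**Remark 1.** In part (a), only the costs of single letters are varied. The bound therefore holds even if all longer words have fixed costs that do not depend on the position.

### 2.2 Proof of Theorem 3

Let $J=K^{*m}$, and take a program of length $g$ with $Q_g=J$. Draw an *arc* from each step to each of its operands. There are at most $2g$ arcs. We will assign disjoint sets of arcs to the $m$ copies, and build a program for $K$ from each set.

**Derivations.** The vertices of $J$ are the points $e=\iota_s(p)$, where $p$ is a vertex of $K$. For each $e$, fix a linear functional that is minimized over $J$ at $e$ and has a unique minimizer $z_v^e$ over every $Q_v$. A generic functional in the normal cone of $e$ has these properties.

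Define a subgraph $G^e$ by starting from step $g$. At a sum, follow both arcs. At a minimum $v$, follow one arc $(v,u)$ with $z_u^e=z_v^e$. For every step $v$ of $G^e$ there is $\lambda>0$ such that

$$e+\lambda\,(Q_v-z_v^e)\subseteq J.\tag{2}$$

Indeed, this holds for $v=g$ with $\lambda=1$. It passes along an arc $(v,u)$ of $G^e$ because $Q_v-z_v^e$ contains $Q_u-z_u^e$ if $v$ is a minimum, and contains a positive multiple of it if $v$ is a sum.

Say that a step or an arc is *used by copy $s$* if it belongs to $G^e$ for some vertex $e$ of $\iota_s(K)$. Fix $s$. A step or arc used by copy $s$ is *shared* if it is also used by another copy, and *private* otherwise. Step $g$ is shared, since $m\ge2$.

Let $a_s$ be the number of private arcs. Then $\sum_sa_s\le2g$, so it suffices to prove

$$\operatorname{size}(K)\le4a_s.\tag{3}$$

Let $\pi$ be the projection to block $s$, and let $C$ be the cone generated by $K$. This cone contains no line, and each vertex of $K$ spans an extreme ray of it. Put

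$$K^0=\pi(J)=\{z\in C\mid\mu(z)\le1\}.$$

The next lemma says that what a shared step contributes to a vertex $p$ is, up to a fixed translation, a multiple of $p$ itself.

**Lemma 5.** *For each shared step $v$ there are a point $o_v$ and a number $\theta_v\ge0$ such that:*

*(a) $\pi(z_v^{e'})=o_v$ whenever $v\in G^{e'}$ and $e'$ lies in a copy other than $s$;*

*(b) $\pi(Q_v)-o_v\subseteq\theta_vK^0$;*

*(c) $\pi(z_v^e)=o_v+\theta_vp$ whenever $v\in G^e$ and $e=\iota_s(p)$.*

*Proof.* Take $e'$ as in (a). Since $\pi(e')=0$, relation (2) gives

$$\pi(Q_v)\subseteq\pi(z_v^{e'})+C.$$

As $C$ contains no line, at most one point of $\pi(Q_v)$ has this property. Call it $o_v$. This proves (a). Setting $\theta_v=\max_{z\in Q_v}\mu(\pi(z)-o_v)$ gives (b).

Now take $e=\iota_s(p)$ as in (c), and put $\delta=\pi(z_v^e)-o_v\in C$. Apply (2) for $e$ to the point $z_v^{e'}\in Q_v$. This gives $p-\lambda\delta\in C$. Thus $p$ is the sum of $\lambda\delta$ and $p-\lambda\delta$, both in $C$. Since $p$ spans an extreme ray, $\delta=\mu(\delta)\,p$.

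Finally, $\mu\circ\pi\le1$ on $J$, with equality at $e$. By (2), the point $z_v^e$ maximizes $\mu\circ\pi$ over $Q_v$. Hence $\mu(\delta)=\theta_v$. ∎

**A program for $K$.** For the steps $u$ used by copy $s$, define polytopes $Q'_u\subseteq\pi(Q_u)$ in increasing order of $u$:

- if $u$ is shared, then $Q'_u=\{o_u\}$;
- if $u$ is a private leaf, then $Q'_u=\pi(Q_u)$;
- otherwise, apply the operation of $u$ to the polytopes $Q'$ of its operands, omitting any arc not used by copy $s$.

Let $\mathcal A$ be the set of private arcs $(v,u)$ such that $v$ is a shared minimum with $\theta_v>0$. Define

$$H=\operatorname{conv}\bigcup_{(v,u)\in\mathcal A}\frac{Q'_u-o_v}{\theta_v}.$$

For these arcs $Q'_u\subseteq\pi(Q_u)\subseteq\pi(Q_v)$, so $H\subseteq K^0$ by Lemma 5(b).

We claim that $H$ contains every vertex $p$ of $K$. Let $e=\iota_s(p)$, and let $v$ be the earliest shared step of $G^e$ with $\theta_v>0$. Such a step exists because $\theta_g=1$. For every step $u<v$ of $G^e$ we have

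$$\pi(z_u^e)\in Q'_u.\tag{4}$$

For shared $u$ this is Lemma 5(c) with $\theta_u=0$. For private $u$ it follows by induction.

The step $v$ is not a leaf, since $\theta_v>0$. Suppose that the arcs leaving $v$ in $G^e$ also belong to $G^{e'}$, for some $e'$ in another copy. Their endpoints $u$ are then shared and precede $v$, so

$$\pi(z_u^e)=o_u=\pi(z_u^{e'}).$$

It follows that $\pi(z_v^e)=\pi(z_v^{e'})=o_v$, which contradicts $\theta_v>0$. If $v$ were a sum, the supposition would hold, because a derivation through a sum contains both its arcs.

So $v$ is a minimum, and its arc $(v,u)$ in $G^e$ is private. By (4) and Lemma 5(c),

$$o_v+\theta_vp=\pi(z_v^e)=\pi(z_u^e)\in Q'_u.$$

This proves the claim. Hence $K\subseteq H\subseteq K^0$, and $K$ is the face of $H$ on which $\mu$ is maximal.

It remains to count steps. Any arc used by copy $s$ that leaves a private step is private. So every $Q'_u$ needed for $H$ belongs to the endpoint of a private arc. There are at most $a_s$ of these, and each takes one step. Each arc of $\mathcal A$ takes three more: a leaf for $-o_v$, a sum and a minimum. Thus $\operatorname{size}(H)\le4a_s$, and Lemma 1 gives (3). ∎

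### 2.3 Proof of Theorem 4

A program has arbitrary real coefficients, so programs cannot be counted directly. We first extract a Boolean circuit from a program, and then shorten its description.

**Good lists.** Call a set $W$ of $k$ words *good* if no $t$ of its words all agree on $t$ common positions. Draw $k$ words independently and uniformly from $[q]^d$. The probability that some $t$ of them agree on some $t$ positions is at most

$$k^td^tq^{-t(t-1)}\le4^{-t}\le1/16.$$

The probability that two coincide is at most $k^2q^{-d}\le1/16$. Using $2k\le q^t$ and $d\ge2t$, the number of good sets is therefore at least

$$\frac{q^{kd}}{2\,k!}\ge q^{kd-kt}\ge q^{kd/2}.\tag{5}$$

**From a program to a Boolean circuit.** Take a program with $Q_g=K_W$. Let $\nu_v(j,a)=\min_{z\in Q_v}z_{j,a}$. For $y\in[q]^d$, let $S_v(y)=1$ if a single point $z\in Q_v$ satisfies

$$z_{j,a}=\nu_v(j,a)\quad\text{for all }(j,a)\text{ with }a\ne y_j,\tag{6}$$

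and let $S_v(y)=0$ otherwise. A *literal* is a condition of the form $y_j=a$.

**Lemma 6.** *The function $S_g$ is the indicator of $[q]^d-W$. For a leaf, $S_v\equiv1$. For a sum, $S_v=S_u\wedge S_{u'}$. For a minimum,*

$$S_v=(S_u\wedge T)\vee(S_{u'}\wedge T'),$$

*where $T$ and $T'$ are conjunctions of literals.*

*Proof.* Since $q^{d-1}>k$, each coordinate vanishes at some vertex of $K_W$, so $\nu_g\equiv0$. A point of $K_W$ satisfying (6) must then equal $\chi(y)$. That point lies in $K_W$ exactly when $y\notin W$.

The statement for leaves is clear. A point $\rho z+\rho'z'$ of a sum minimizes a coordinate exactly when both $z$ and $z'$ do, which gives the statement for sums.

For a minimum, the points satisfying (6) form a face of $Q_v$. If this face is non-empty, it contains a point of $Q_u$ or of $Q_{u'}$. A point of $Q_u$ satisfies (6) for $v$ exactly when it satisfies (6) for $u$ and $\nu_u(j,a)=\nu_v(j,a)$ for all $a\ne y_j$. The last condition says that $y_j=a$ for every $(j,a)$ with $\nu_u(j,a)>\nu_v(j,a)$. This is a conjunction of literals. The same argument applies to $u'$. ∎

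**Lemma 7.** *If $W$ is good, each conjunction in Lemma 6 can be replaced by one with at most $2t$ literals without changing $S_g$.*

*Proof.* We delete literals from a conjunction $T$ while preserving its values on $W$. If $T$ contains two contradictory literals, keep only those two. If it has at most $t$ literals, keep all of them.

Otherwise, first keep any $t$ literals. They concern distinct positions, so fewer than $t$ words of $W$ satisfy them. For each of these words that violates $T$, keep one more literal of $T$ that it violates.

After doing this for all conjunctions, $S_g$ is still $0$ on $W$. The circuit is monotone in the conjunctions, and deleting literals can only increase their values. So $S_g$ is still $1$ outside $W$. ∎

**Counting.** Let $g$ be the maximum of $\operatorname{size}(K_W)$ over good $W$. We may assume $g\le kd$, so $g\le q^t$. Pad every program to length exactly $g$.

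By Lemmas 6 and 7, a good $W$ is determined by a sequence of $g$ Boolean steps. Since $dq+1\le q^t$ and $t\ge2$, the number of choices for one step is at most

$$1+g^2+g^2(dq+1)^{4t}\le3q^{2t+4t^2}\le q^{6t^2}.$$

Comparing with (5) gives $6t^2g\ge kd/2$. ∎

## 3 Computing the partition function

We now allow subtraction. An *arithmetic program* is a straight-line program with operations $+,-,\times$. Its leaves are arbitrary terms $\gamma e^{-\langle p,\psi\rangle}$ with $\gamma\in\mathbb R$ and $p\in\mathbb R^{\Pi^\circ}$. Thus any product or quotient of the weights $c_\alpha=e^{-\psi_\alpha}$ takes one step.

Leaves are exact. The result of every other step $v$ is multiplied by $1+\delta_v$, where $\delta_v$ is a rounding error. The program is *accurate* if there are $\eta>0$ and $\kappa\ge1$ such that its output lies in $[Z(\psi)/\kappa,\ \kappa Z(\psi)]$ for all $\psi$ and all errors with $|\delta_v|\le\eta$.

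The constants $\eta$ and $\kappa$ may depend on the program. In particular, a program that computes $Z$ from positive leaves without subtraction is accurate.

**Theorem 8.**

*(a) An accurate arithmetic program of length $g$ yields a concave program of length at most $g$ for $E^*$. Hence both lower bounds of Theorem 2 hold for accurate arithmetic programs.*

*(b) For the set $\Gamma$ of Theorem 2(a), there is an arithmetic program of length $O(n|\Gamma|)$ that computes $Z$ in the absence of rounding errors.*

### 3.1 Proof of Theorem 8

**Part (a).** Write the value of step $v$ as a finite sum

$$\sum_pA_{v,p}(\delta)\,e^{-\langle p,\psi\rangle},$$

where the $A_{v,p}$ are polynomials in the rounding errors. Let $X_v$ be the set of $p$ for which $A_{v,p}$ is not the zero polynomial, and put $Q_v=\operatorname{conv}X_v$. Steps with $X_v=\varnothing$ are identically zero and can be eliminated.

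For a leaf, $Q_v$ is a point. For a product, $Q_v=Q_u+Q_{u'}$. Indeed, a vertex of this Minkowski sum has a unique decomposition, so its coefficient is a product of non-zero polynomials.

For an addition or subtraction we claim that $X_v=X_u\cup X_{u'}$. If $u=u'$, or if both operands are leaves, this is clear from $X_v\ne\varnothing$. Otherwise, name the operands so that $u'$ is not a leaf and $u$ is either a leaf or earlier than $u'$. Each $A_{u',p}$ is divisible by $1+\delta_{u'}$, while $A_{u,p}$ does not involve $\delta_{u'}$. They cannot cancel unless both are zero. This proves the claim.

So the $Q_v$ are the polytopes of a concave program. Choose $\delta$ with $|\delta_v|\le\eta$ at which none of the polynomials $A_{g,p}$, $p\in X_g$, vanishes. Let $\tilde Z$ be the output for this $\delta$. For generic $\psi$ a single term dominates $\tilde Z(\tau\psi)$ as $\tau\to\infty$, so

$$-\tfrac1\tau\log\tilde Z(\tau\psi)\to\min_{p\in Q_g}\langle p,\psi\rangle,\qquad -\tfrac1\tau\log Z(\tau\psi)\to E^*(\psi).$$

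By accuracy, the two limits are equal. By continuity, they are equal for all $\psi$.

**Part (b).** The long words cannot overlap, so the simplest case of the cluster method [7] applies. Write $c_{\beta,s}$ for the weight of the word $\beta$ ending at position $s$. Let $F_s(b)$ be the total weight of the labelings of $[s]$ that end in the letter $b$. Then $F_1(b)=c_{b,1}$, and for $s\ge2$

$$
\begin{aligned}
F_s(b)={}&c_{b,s}\Bigl(\sum_{a\in D}F_{s-1}(a)+\sum_{ab\in\Gamma}(c_{ab,s}-1)F_{s-1}(a)\Bigr)\\
&+\sum_{w\in W:\ \hat w\text{ ends in }b}(c_{\hat w,s}-1)\,R_{w,s}\,F_{s-\ell+1}\bigl((1,w_1)\bigr).
\end{aligned}
$$

The second line is omitted for $s<\ell$. Here $R_{w,s}$ is the product of the weights of the letters and pairs inside the occurrence of $\hat w$ ending at $s$, except for its first letter. It is a leaf.

The first line accounts for all patterns except a long word ending at $s$. The second line supplies the missing factor for the labelings that end in such a word. Each position takes $O(|\Gamma|)$ steps, and $Z=\sum_bF_n(b)$. ∎

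**Remark 2.** Some restriction on the algorithm is necessary for an $\Omega(nL)$ bound. The numbers $-\log R_{w,s}$ are the entries of the product of a $k\times O(k)$ zero-one matrix and an $O(k)\times n$ matrix of costs. For $n\ge k$, Strassen's algorithm finds them in $O(nk^{1.81})$ operations. So for $\ell\approx k^{0.9}$, exact real arithmetic with exponentiation computes $Z$ on these instances in $o(nL)$ operations, including the evaluation of the leaves.

**Remark 3.** Theorems 2 and 8 do not cover programs that branch on the costs, or that divide one message by another (in the MAP case, subtract one message from another). We also do not know whether $nL$ steps are needed when $|\Gamma|$ is much smaller than $\ell_{\max}$.

## 4 General case: $O(nL)$ algorithm

We finish with the matching upper bound. Let $(R,\oplus,\otimes)$ be a commutative semiring with identities $\mathbf 0$ and $\mathbf 1$, and let $c_\alpha\in R$ be the weights. Let $f(x)$ be the product of the weights of the patterns occurring in $x$. As in [16], assume that $D\subseteq\Gamma$.

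**Theorem 9.** *The value $\bigoplus_xf(x)$ can be computed by a straight-line program with $O(nL)$ semiring operations.*

Over $(\min,+)$ this is a concave program, and over the positive reals it is an accurate arithmetic program. So the lower bounds for the instances of Theorem 2(a) are tight for fixed $\epsilon$.

We use the messages of [16], together with a theorem of Kulikov et al. [12, Theorem 1]. It states that an $N\times N$ zero-one matrix with $z=\Omega(N)$ zeros can be applied to a vector over a commutative semigroup using $O(z)$ operations. By padding, any zero-one matrix without zero rows can be applied in $O(\text{rows}+\text{columns}+\text{zeros})$ additions.

Let $\Pi$ be the set of prefixes of words of $\Gamma$, including the empty word $\varepsilon$. Make $\Pi$ a tree with root $\varepsilon$, in which the parent $\sigma(\beta)$ of $\beta$ is its longest proper suffix in $\Pi$.

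For a letter $a$, call $\gamma\in\Pi$ *$a$-marked* if $\gamma a\in\Pi$. The root is $a$-marked. Let $T_a$ consist of the $a$-marked nodes and their ancestors. Let $\beta^a$ be the nearest $a$-marked ancestor of $\beta$, possibly $\beta$ itself.

Let $M_s(\beta)$ be the sum of $f(x)$ over the labelings $x$ of $[s]$ whose longest suffix in $\Pi$ is $\beta$. For $|\beta|\le s$, let $\phi_s(\beta)$ be the product of the weights of the suffixes of $\beta$ that lie in $\Gamma$, placed to end at $s$.

> **Algorithm 1.** Computing $\bigoplus_xf(x)$
>
> 1. Set $M_0(\varepsilon):=\mathbf 1$, and set all other messages to $\mathbf 0$.
> 2. For $s=1,\ldots,n$:
>    - (i) for each $\beta$, compute the sum $U(\beta)$ of $M_{s-1}$ over the subtree of $\beta$;
>    - (ii) for each $a$ and each $\beta\in T_a$, compute
>    $$N_a(\beta):=M_{s-1}(\beta)\oplus\bigoplus_{\sigma(\beta')=\beta,\ \beta'\notin T_a}U(\beta');$$
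>    - (iii) for each $\gamma a\in\Pi$ of length at most $s$, set
>    $$M_s(\gamma a):=\phi_s(\gamma a)\otimes\bigoplus_{\beta\in T_a,\ \beta^a=\gamma}N_a(\beta).$$
> 3. Return $\bigoplus_\beta M_n(\beta)$.

### 4.1 Proof of Theorem 9

**Correctness.** Suppose that the longest suffix of $x$ in $\Pi$ is $\beta$. Then the longest suffix of $xa$ in $\Pi$ is $\beta^aa$, and $f(xa)=f(x)\otimes\phi_s(\beta^aa)$, where $s=|x|+1$. So we need the sum of $M_{s-1}(\beta)$ over all $\beta$ with $\beta^a=\gamma$.

A node outside $T_a$ has the same nearest $a$-marked ancestor as its nearest ancestor in $T_a$. Step (ii) adds its message to that ancestor in $T_a$. Hence step (iii) computes the required sum.

**Complexity.** We first show that $\sum_a|T_a|\le2L$, using the amortization of Aho and Corasick [1].

Let $\gamma\ne\varepsilon$ be $a$-marked, and let $\gamma'$ be its nearest $a$-marked proper ancestor. Then $\sigma(\gamma a)=\gamma'a$. Lengths decrease towards the root, so the path from $\gamma$ to $\gamma'$, excluding $\gamma'$, has at most

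$$1+|\sigma(\gamma)|-|\gamma'|=2+|\sigma(\gamma)|-|\sigma(\gamma a)|$$

nodes. These paths cover $T_a-\{\varepsilon\}$. Summed over the prefixes $\gamma a$ of one word $w\in\Gamma$, the bounds telescope to at most $2|w|-2$. The roots contribute $|D|\le|\Gamma|$. This proves the inequality.

For a fixed $\beta$, step (ii) applies a zero-one matrix to the vector formed by $M_{s-1}(\beta)$ and the values $U(\beta')$ at the children of $\beta$. The matrix has one row for each $a$ with $\beta\in T_a$, and one zero for each pair $(a,\beta')$ with $\beta'\in T_a$. Over all $\beta$ there are $O(L)$ rows, columns and zeros. By [12], step (ii) takes $O(L)$ operations.

Step (i) and the values $\phi_s$ each take one pass over the tree. Step (iii) takes $O(\sum_a|T_a|)$ operations. The total is $O(L)$ per position. ∎

## References

[1] A. Aho and M. Corasick. Efficient string matching: an aid to bibliographic search. *Comm. ACM* 18, 1975.

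[2] A. Backurs and C. Tzamos. Improving Viterbi is hard: better runtimes imply faster clique algorithms. *ICML*, 2017.

[3] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.

[4] A. Black, C. Hertrich, S. Kober and G. Loho. Two linear programs are better than one. arXiv:2610.15909.

[5] J. Demmel, I. Dumitriu and O. Holtz. Toward accurate polynomial evaluation in rounded arithmetic. arXiv:math/0508350.

[6] G. Galbiati and M. Fischer. On the complexity of 2-output Boolean networks. *Theoret. Comput. Sci.* 16, 1981.

[7] I. Goulden and D. Jackson. An inversion theorem for cluster decompositions of sequences with distinguished subsequences. *J. London Math. Soc.* 20, 1979.

[8] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.

[9] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540.

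[10] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. *CCC*, 2021.

[11] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 1982.

[12] A. Kulikov, I. Mikhailin, A. Mokhov and V. Podolskii. Complexity of linear operators. arXiv:1812.11772.

[13] W. Miller. Computational complexity and numerical stability. *SIAM J. Comput.* 4, 1975.

[14] A. Svete, B. Dayan, T. Vieira, R. Cotterell and J. Eisner. Algorithms for acyclic weighted finite-state automata with failure arcs. *EMNLP*, 2022. arXiv:2301.06862.

[15] R. Takhanov. Computing a partition function of a generalized pattern-based energy over a semiring. arXiv:2305.17526.

[16] R. Takhanov and V. Kolmogorov. Inference algorithms for pattern-based CRFs on sequence data. *Algorithmica* 76, 2016. arXiv:1210.0508.

[17] N. Ye, W. S. Lee, H. L. Chieu and D. Wu. Conditional random fields with high-order features for sequence labeling. *NIPS*, 2009.
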